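# Prediction Sets under a Covariate Shift of Known Size and Unknown Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction sets with a finite-sample coverage guarantee are available when a covariate shift is known, and are uninformative when it is unknown. We ask what happens when one knows how large the shift is, but not where it occurs. We show that one number, the $\chi^2$ divergence between the covariate distributions, is enough. Our method, PredSet-Div, is probably approximately correct (PAC) at every sample size with arbitrary nuisance estimators, and its over-coverage vanishes whenever the likelihood ratio is estimated consistently. The optimal over-coverage has order $n^{-1/4}$, and we derive and attain the efficiency bound for its limiting distribution. Conversely, an assumption on bounded covariate densities permits vanishing over-coverage only if it makes the divergence certifiable. When the whole ROC curve between the populations is known, we find the optimal rate for every curve satisfying an overlap condition. This rate ranges from $n^{-1/2}$ to $n^{-1/4}$, according to how well the likelihood ratio can be quantized.

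## 1 Introduction

A prediction set quantifies uncertainty by listing the plausible outcomes for a new case. Since a set is calibrated once and then used many times, one wants its miscoverage to be small with high probability over the calibration data. This is the PAC, or training-conditional, guarantee (Vovk, 2013). In many applications it is needed in a target population whose covariates are distributed differently from those of the labeled source population.

If the likelihood ratio between the covariate distributions is known, weighting restores validity (Tibshirani et al., 2019; Park et al., 2022), and the PAC guarantee costs over-coverage of order $n^{-1/2}$ (Pournaderi, 2026a). If the ratio is unknown, Qiu, Dobriban and Tchetgen Tchetgen (2023) showed that PAC sets are uninformative. They therefore developed asymptotic guarantees under rate conditions on nuisance estimators; see also Yang et al. (2024) and Pournaderi (2026b).

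Finite-sample results between these extremes restrict the *form* of the ratio. Park et al. (2022) and Pournaderi (2026a) use pointwise intervals for it. Wang and Goel (2026) assume a function class of known complexity, and their coverage bound contains a misspecification error that their method cannot estimate. Robust validation (Cauchois et al., 2024) assumes only a bound on the *size* of the shift. It protects against the worst shift of that size, so its over-coverage generally does not vanish.

Size can be known when form is not. A target population may be selected by an undisclosed rule with a published acceptance rate, or a design effect may be reported while the weights are withheld. Such information is unchanged by any relabeling of the covariates, so it implies no smoothness and no complexity bound. To our knowledge, it has not been asked whether it suffices for PAC sets with asymptotically exact coverage. We show that it does, and we determine the cost.

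The idea behind our first method is short. Held-out data estimate the squared error of a fitted ratio up to an additive constant, and that constant is determined by the divergence. The underlying identity is that of least-squares importance fitting (Kanamori et al., 2009; see also Nguyen et al., 2010). We combine it with a bias bound of the kind used for omitted variables by Chernozhukov et al. (2021). The rate $n^{-1/4}$ has a precedent in regression confidence balls with known noise level (Li, 1989; Baraud, 2004). Our lower bounds hide a variable in the fine structure of the covariates, as in Robins and Ritov (1997) and Shah and Peters (2020). They also use relaxed martingale couplings (Guo and Obłój, 2019); Jourdain and Pagès (2020) study a different link between martingale couplings and quantization.

Sections 2 and 3 give the setting and two preliminary lemmas. Section 4 treats a known divergence, proving validity (Theorem 1), efficiency (Theorem 2) and a converse (Theorem 3). Section 5 treats a known ROC curve, with matching upper and lower bounds (Theorems 4 and 5). All proofs are in the Supplemental Material.

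## 2 Problem setup and assumptions

### 2.1 Basic setting

We use the sampling model of Qiu et al. (2023). The data are $n$ independent copies of $O=(A,X,AY)\sim\mathbb P$, where $X\in\mathcal X$ and $Y$ take values in standard Borel spaces. The indicator $A$ equals one in the source population and zero in the target population, and $\gamma=\mathbb P(A=1)$. Let $P$ and $Q$ be the laws of $(X,Y)$ in the source and the target. We write $Pf=\int f\,dP$, and $\|\cdot\|$ for the $L^2(P)$ norm.

**Condition 1 (Covariate shift).** We have $0<\gamma<1$, and $dQ/dP$ exists and is a function $w(x)$ of the covariates alone.

We assume Condition 1 throughout. For a fixed real-valued score $s$, consider the sets $C_\tau(x)=\{y:s(x,y)\ge\tau\}$, and define
$$Z_\tau=\mathbf 1\{s(X,Y)<\tau\},\qquad \mathcal E_\tau(x)=P(Z_\tau=1\mid X=x),\qquad \Psi_\tau=QZ_\tau=P(wZ_\tau).$$
Thus $\Psi_\tau$ is the target miscoverage of $C_\tau$.

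Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2]$. A possibly randomized threshold $\hat\tau_n\in[-\infty,\infty]$ is *PAC over a model* if $\Pr(\Psi_{\hat\tau_n}\le\alpha)\ge1-\delta$ under every distribution in the model. Its *over-coverage* is
$$\Omega_n=(\alpha-\Psi_{\hat\tau_n})_+ .$$
The oracle threshold is $\tau_0=\sup\{\tau:\Psi_\tau\le\alpha\}$. We write $\Phi$ for the standard normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$.

The next conditions are used only to study over-coverage. Here $B\ge1$ is a constant.

**Condition 2 (Continuous score).** The map $\tau\mapsto\Psi_\tau$ is continuous.

**Condition 3 (Two-sided overlap).** We have $1/B\le w\le B$.

**Condition 4 (Nonatomic covariates).** The law of $X$ under $P$ has no atoms.

### 2.2 The size of a shift

Let $W=w(X)$ with $X$ drawn from the source. Our first measure of size is the number
$$\kappa_0=EW^2=1+\chi^2(Q\,\|\,P).$$
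Our second is the law of $W$. Knowing this law is equivalent to knowing the optimal ROC curve for distinguishing the populations, or to knowing all their $f$-divergences (Reid and Williamson, 2011).

Let $\mathcal M(\kappa)$ contain all distributions with $\kappa_0=\kappa$, and let $\mathcal M(\nu)$ contain all those with $W\sim\nu$. Both models allow every conditional law of $Y$ given $X$, and every measure-preserving rearrangement of $w$.

## 3 Overview and preliminaries of proposed methods

### 3.1 Nuisance estimation and selection of threshold

We use the first $m\le n/2$ observations to fit functions $\hat w:\mathcal X\to[0,B]$ and $\hat e:\mathcal X\to[0,1]$ by any method. They are meant to estimate $w$ and $\mathcal E_{\tau_0}$. Write $r_n=\|\hat w-w\|$.

The remaining observations contain $n_1$ source and $n_0$ target points. Their empirical measures are $P_n$ and $Q_n$, and their sample standard deviations, with divisor $n_a-1$, are $\widehat{\mathrm{sd}}_1$ and $\widehat{\mathrm{sd}}_0$. Let $n_*=\min(n_0,n_1)$. If $n_*<2$, we return $\hat\tau_n=-\infty$.

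As in Bates et al. (2021) and Qiu et al. (2023), we build a confidence upper bound $U_\tau$ for each $\Psi_\tau$ and select
$$\hat\tau_n=\sup\{\tau\in\mathbb R: U_{\tau'}\le\alpha\text{ for all }\tau'\le\tau\}.\tag{1}$$

**Lemma 1 (Threshold selection).** If $\Pr(U_\tau\ge\Psi_\tau)\ge1-\delta$ for each $\tau$, then (1) is PAC. Under Condition 2, $\Omega_n\le\sup_\tau(U_\tau-\Psi_\tau)_+$.

### 3.2 Hidden variation

Our lower bounds use the fact that the data cannot distinguish $w$ and $\mathcal E_\tau$ from rapidly oscillating functions with the same local averages. The next lemma introduces such oscillations while fixing the law of the likelihood ratio exactly.

**Lemma 2 (Hidden variation).** Let $\mathbb P$ satisfy Condition 4, and fix $\tau$. Let $(X,V,R)$ be jointly distributed, with $X$ following the source law, $V\ge0$ bounded, and $R\in[0,1]$. Suppose that
$$E(V\mid X)=w(X),\qquad E(R\mid X)=\mathcal E_\tau(X),\qquad E(VR)>\alpha .$$
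If $\hat\tau_n$ is PAC over $\mathcal M(\nu)$, where $\nu$ is the law of $V$, then $\mathbb P^n(\hat\tau_n\ge\tau)\le\delta$.

## 4 PredSet-Div

### 4.1 A certified one-step estimator

Since $Qf=P(wf)$, we have
$$\Psi_\tau=Q\hat e+P\{\hat w(Z_\tau-\hat e)\}+P\{(w-\hat w)(Z_\tau-\hat e)\},\tag{2}$$
$$r_n^2=\kappa_0-(2Q\hat w-P\hat w^2).\tag{3}$$
The one-step estimator of Qiu et al. (2023) estimates the first two terms of (2), and their rate condition makes the third negligible. That term is at most $r_n\|Z_\tau-\hat e\|$. By (3), a bound on $\kappa_0$ lets us bound both factors from the data.

**Algorithm 1 (PredSet-Div).** The input is a number $\kappa\ge1$.

1. Set $\eta=\delta/(7+\log n)$ and $\lambda=\{2\log(1/\eta)/(n_*-1)\}^{1/2}$.
2. Set
$$\hat\varsigma^2=\frac{4\{\widehat{\mathrm{sd}}_0(\hat w)+B\lambda\}^2}{n_0}+\frac{\{\widehat{\mathrm{sd}}_1(\hat w^2)+B^2\lambda\}^2}{n_1}.$$
3. Bound the error of $\hat w$ by
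$$\hat r=\Big(\kappa-2Q_n\hat w+P_n\hat w^2+z_{\delta-6\eta}\,\hat\varsigma+\frac{2B^2}{n_*\eta^{3/2}}\Big)_+^{1/2}.$$
4. Return (1) with
$$U_\tau=Q_n\hat e+P_n\{\hat w(Z_\tau-\hat e)\}+2B\lambda+\hat r\,\{P_n(Z_\tau-\hat e)^2+\lambda\}^{1/2}.$$

Step 3 corrects a Wald bound so that it holds in finite samples, in the spirit of Romano and Wolf (2000).

**Theorem 1 (Validity and over-coverage).** If $\kappa_0\le\kappa$, then PredSet-Div is PAC for every $n$ and all estimators $\hat w,\hat e$. If Condition 2 also holds, then
$$\Omega_n\le\sqrt{\kappa-\kappa_0}+2r_n+O_p(n^{-1/4}).$$

The true ratio need not be bounded. A poor estimator can enlarge the prediction set, but cannot invalidate it. An error of order $n^{-1/2}$ in the bound $\kappa$ does not affect the rate.

**Remark 1.** The validity proof applies unchanged when $dQ/dP$ also depends on $y$. PredSet-Div is therefore valid over the same $\chi^2$ ball as robust validation.

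For comparison, take $\alpha=0.05$ in the first simulation design of Qiu et al. (2023), where $w(x)=4e^{-x_1-x_2}$ and $\kappa_0=16/9$. Worst-case calibration over the ball requires a source miscoverage $\beta$ with $\beta+\{7\beta(1-\beta)/9\}^{1/2}\le0.05$. Then $\beta<0.003$, so the target miscoverage is below $0.012$ even with infinite data. Under the same assumption, the over-coverage of PredSet-Div tends to zero for any consistent $\hat w$.

### 4.2 Asymptotic efficiency

Define
$$v_0=P\{\mathcal E_{\tau_0}(1-\mathcal E_{\tau_0})\},\qquad \sigma^2=\frac{4\operatorname{Var}_Q(w)}{1-\gamma}+\frac{\operatorname{Var}_P(w^2)}{\gamma}.$$

**Theorem 2 (Efficiency bound and its attainment).** Suppose that Conditions 2–4 hold, that $\kappa_0=\kappa>1$, and that $v_0>0$.

(a) If $m=o(n)$, $r_n=o_p(n^{-1/4})$ and $\|\hat e-\mathcal E_{\tau_0}\|=o_p(1)$, then PredSet-Div satisfies
$$n^{1/4}\Omega_n\ \rightsquigarrow\ \{v_0\,\sigma\,(z_\delta+\mathcal N)_+\}^{1/2},\qquad \mathcal N\sim N(0,1).$$

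(b) Every sequence of thresholds that is PAC over $\mathcal M(\kappa)$ satisfies, for all $t\ge0$,
$$\limsup_{n\to\infty}\Pr(n^{1/4}\Omega_n\le t)\le\Phi\Big(\frac{t^2}{v_0\sigma}-z_\delta\Big).$$

The bound in (b) is the distribution function of the limit in (a). It holds at each fixed distribution, and so applies even to a rule that has guessed $w$ and $\mathcal E_\tau$ correctly. The requirement on $r_n$ in (a) is met, with $m\approx n/\log n$, by any estimator with a polynomial rate faster than $m^{-1/4}$.

The exponent has a simple explanation. Sampling error leaves a part of order $n^{-1/2}$ of the divergence unaccounted for. This part could be spent on hidden oscillations of amplitude $n^{-1/4}$.

### 4.3 Necessity of certifying the divergence

Other assumptions, such as smoothness or a parametric form, can also give vanishing over-coverage. The next result shows that they do so exactly when they supply a consistent input for Algorithm 1.

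Let $Y$ be real and $s(x,y)=-|y-f(x)|$ for a fixed predictor $f$. Let $\mu$ be a probability measure on $\mathcal X$, and let $\mathcal S$ be any set of pairs $(p,q)$ of $\mu$-densities with values in $[B^{-1/2},B^{1/2}]$. Let $\mathcal M_{\mathcal S}$ contain all distributions whose source and target covariate densities form a pair in $\mathcal S$.

**Theorem 3 (Characterization).** The following are equivalent.

1. Some sequence of thresholds is PAC over $\mathcal M_{\mathcal S}$ for every $n$, and has $\Omega_n=o_p(1)$ at every member satisfying Condition 2.
2. Some statistics $\hat\kappa_n$ satisfy, at every member of $\mathcal M_{\mathcal S}$, both $\Pr(\hat\kappa_n\ge\kappa_0)\ge1-\delta/2$ for every $n$ and $\hat\kappa_n=\kappa_0+o_p(1)$.

When they hold, PredSet-Div with input $\hat\kappa_n$, level $\delta/2$ and a histogram estimator $\hat w$ is such a sequence.

## 5 PredSet-ROC

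### 5.1 A bound based on quantization

Now suppose that the law $\nu$ of $W$ is known and supported in $[0,B]$. For a nonempty finite grid $G\subset[0,\infty)$, let $d(u,G)$ be the distance from $u$ to $G$, and let $N_G(u)=\#\{t\in G:t<u\}$. Define
$$\rho_\nu(\epsilon)=\epsilon+\inf_G\big[E\,d(W,G)+\epsilon\,\operatorname{sd}\{N_G(W)\}\big],\qquad W\sim\nu.\tag{4}$$
This balances the error of rounding $W$ to a grid against the spread of its rank in that grid. Replacing the grid points above $B$ by $B$ increases neither term.

For each $t$, the number $H(t)=E(W-t)_+$ is known. Comparing it with the data shows how much $w$ and $\hat w$ disagree about lying above $t$. We sum these comparisons over a grid, and try several resolutions because $r_n$ is unknown.

**Algorithm 2 (PredSet-ROC).** The input is $\nu$. Write $\rho=\rho_\nu(n^{-1/2})$.

1. Choose $G_0\subset[0,B]$ with $E\,d(W,G_0)+n^{-1/2}\operatorname{sd}\{N_{G_0}(W)\}\le\rho$.
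2. Let $J\ge1$ be minimal with $2^J\rho\ge B$. For $1\le j\le J$, let $G_j$ be a maximal subset of $G_0$ whose points are at least $2^j\rho$ apart.
3. Let $\tilde w_j(x)$ be the point of $G_j$ nearest to $\hat w(x)$, with ties broken downward. Set
$$a_j=N_{G_j}(\tilde w_j),\qquad b_j=|\tilde w_j-\hat w|+\sum_{t\in G_j}t\,\mathbf 1\{t<\tilde w_j\}.$$
4. With $\ell_j=\log(2^{j+3}/\delta)$, set
$$\hat D_j=\sum_{t\in G_j}H(t)-Q_na_j+P_nb_j+\{\widehat{\mathrm{sd}}_0(a_j)+\widehat{\mathrm{sd}}_1(b_j)\}\sqrt{\frac{2\ell_j}{n_*}}+\frac{5B|G_j|\ell_j}{n_*-1}.$$
5. Return (1) with
$$U_\tau=P_n(\hat wZ_\tau)+B\sqrt{\frac{\log(2/\delta)}{2n_1}}+\min_j\hat D_j .$$

**Theorem 4 (Validity and over-coverage).** PredSet-ROC is PAC over $\mathcal M(\nu)$ for every $n$ and every estimator $\hat w$. At any member satisfying Condition 2,
$$\Omega_n=O_p\{\rho_\nu(n^{-1/2})+r_n\}.$$

### 5.2 Optimality for every ROC curve

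A martingale coupling of $\nu$ with itself cannot move any mass. The next lemma shows that, once a drift of order $\epsilon$ is allowed, mass can be moved a distance governed by (4).

**Lemma 3 (Near-martingale couplings).** For every law $\nu$ on $[0,B]$ and every $\epsilon>0$, there are random variables $W$ and $V$, each with law $\nu$, such that
$$\big[E\{E(V\mid W)-W\}^2\big]^{1/2}\le2\epsilon,\qquad E|V-W|\ge\tfrac14\rho_\nu(\epsilon)-2\epsilon .$$

Lemmas 2 and 3 give a lower bound that holds at every sample size.

**Theorem 5 (Lower bound).** Let $\mathbb P\in\mathcal M(\nu)$ satisfy Conditions 3 and 4, and let $\hat\tau_n$ be PAC over $\mathcal M(\nu)$. Let $\zeta\in(0,1)$ and $c\in(0,1/2]$. If $c\le\mathcal E_\tau\le1-c$ almost surely and
$$\Psi_\tau\ge\alpha-\frac{\zeta c^2}{96\sqrt B}\,\rho_\nu(n^{-1/2}),$$
then $\mathbb P^n(\hat\tau_n\ge\tau)\le\delta+\zeta$.

**Corollary 1 (Optimal rate).** Let $\mathbb P\in\mathcal M(\nu)$ satisfy Conditions 2–4. Suppose that, for some $c>0$, we have $c\le\mathcal E_\tau\le1-c$ almost surely whenever $|\Psi_\tau-\alpha|\le c$. For each $\zeta\in(0,1)$ and all large $n$, every threshold that is PAC over $\mathcal M(\nu)$ satisfies
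$$\Pr\Big\{\Omega_n\ge\frac{\zeta c^2}{96\sqrt B}\rho_\nu(n^{-1/2})\Big\}\ge1-\delta-\zeta .$$
PredSet-ROC attains this order whenever $r_n=O_p\{\rho_\nu(n^{-1/2})\}$.

For example, any root-$n$ consistent $\hat w$ from a parametric working model attains the optimal order, and the sets remain valid if that model is wrong. We next evaluate the rate.

**Proposition 1 (Range of rates).** Let $\nu$ be a law on $[0,B]$, and write $\rho_n=\rho_\nu(n^{-1/2})$.

(a) If $\nu$ has a nonzero absolutely continuous part, then $\rho_n\asymp n^{-1/4}$. Otherwise $\rho_n=o(n^{-1/4})$.

(b) Let $d\in(0,1]$. If $\nu([u-x,u+x])\asymp x^d$, uniformly over $u$ in the support and $0<x\le1$, then $\rho_n\asymp n^{-1/(2+2d)}$.

(c) Let $T$ be the number of support points strictly between two independent draws from $\nu$. Then $\rho_n=O(n^{-1/2})$ if and only if $ET^2<\infty$.

Thus, if the likelihood ratio has a density, the entire ROC curve gives no better rate than the single number $\kappa_0$. If the ratio takes finitely many values, the optimal rate is the same as for a known shift.

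Every intermediate exponent also occurs. Let the source covariates be independent fair signs $X_1,X_2,\dots$, and let $w\propto\exp(\sum_j\beta^jX_j)$ with $0<\beta<1/2$. Then (b) applies with $d=\log2/\log(1/\beta)$.

## 6 Conclusion

The impossibility of informative PAC prediction under unknown covariate shift disappears once the size of the shift is known. Unlabeled target data show how much of that size a fitted ratio explains, and only the remainder needs worst-case protection. We have found the optimal limiting distribution of the resulting over-coverage for a known divergence, and its optimal order for a known ROC curve.

These results have limits. The size must come from outside information or from assumptions, and a loose bound leaves the term $\sqrt{\kappa-\kappa_0}$ in Theorem 1. The optimality statements concern thresholds of a fixed score. We do not claim that the dependence on $r_n$ is optimal when $w$ is hard to learn. We have not optimized the lower-order constants or studied the methods numerically.

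# Supplemental Material

## S1 Standard tools

When analyzing our methods, we condition on the first $m$ observations and on all the indicators $A_i$. Then $\hat w$ and $\hat e$ are fixed, and the remaining data form two independent i.i.d. samples. Asymptotic statements refer to a fixed distribution, so $n/n_*=O_p(1)$. Besides Hoeffding's inequality, we use three facts.

**(F1)** Consider $k\ge2$ i.i.d. variables in $[0,1]$, with standard deviation $\varsigma$ and sample standard deviation $\hat\varsigma$. With probability at least $1-\eta$,
$$\varsigma\le\hat\varsigma+\{2\log(1/\eta)/(k-1)\}^{1/2}.$$
Also, with probability at least $1-\eta$, the mean exceeds the sample mean by at most
$$\hat\varsigma\{2\log(2/\eta)/k\}^{1/2}+7\log(2/\eta)/\{3(k-1)\}$$
(Maurer and Pontil, 2009, Theorems 10 and 4).

**(F2)** A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance $\varsigma^2>0$, is within Kolmogorov distance $b/\varsigma$ of $N(0,\varsigma^2)$. This is the Berry–Esseen theorem, whose constant is below one (Shevtsova, 2010).

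**(F3)** For a fixed bounded $f$, we have $E\sup_\tau|(P_n-P)(fZ_\tau)|\le C\|f\|_\infty n_1^{-1/2}$ with $C$ universal (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

## S2 Proofs

### S2.1 Threshold selection (Lemma 1)

The map $\tau\mapsto\Psi_\tau$ is nondecreasing and left-continuous, so $\Psi_\tau>\alpha$ exactly when $\tau>\tau_0$. For such $\tau$, the event $\hat\tau_n>\tau$ implies $U_\tau\le\alpha<\Psi_\tau$, and so has probability at most $\delta$. Letting $\tau\downarrow\tau_0$ proves validity.

Let $\xi=\sup_\tau(U_\tau-\Psi_\tau)_+$. If $\xi\ge\alpha$, there is nothing to prove. Otherwise, choose $\tau$ with $\Psi_\tau=\alpha-\xi$. Then $U_{\tau'}\le\alpha$ for all $\tau'\le\tau$, so $\hat\tau_n\ge\tau$ and $\Omega_n\le\xi$. ∎

### S2.2 Hidden variation (Lemma 2)

Fix $\gamma$, $\tau$, a probability measure $\mu$ on $\mathcal X$, and a conditional law $K$ of $Y$ given $X$. Let $K_z$ be $K$ conditioned further on $Z_\tau=z$, with $K_z=K$ at those $x$ where this event is null.

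For $\mu$-densities $p,q$ and a function $R:\mathcal X\to[0,1]$, let $\mathbb P[p,q,R]$ have covariate densities $p,q$ and outcome law $RK_1+(1-R)K_0$. Taking $R=\mathcal E_\tau$ recovers $K$. Wherever $0<\mathcal E_\tau<1$, the new conditional miscoverage at $\tau$ is $R$.

**Lemma S1.** Suppose that $p_j,q_j$ are uniformly bounded and $(p_j,q_j,p_jR_j)\to(p,q,pR)$ weakly in $L^2(\mu)$. For fixed $n$, the expectation of any bounded measurable function of the sample under $\mathbb P[p_j,q_j,R_j]$ converges to its expectation under $\mathbb P[p,q,R]$.

*Proof.* An observation is generated, by a kernel not depending on $j$, from $(A,X,AI)$, where $I\mid X\sim\mathrm{Bernoulli}\{R_j(X)\}$. On three copies of $\mathcal X$, this triple has densities $(1-\gamma)q_j$, $\gamma p_jR_j$ and $\gamma p_j(1-R_j)$. These are bounded and converge weakly. Their $n$-fold products are bounded and converge when integrated against product functions, whose span is dense in $L^2$. Hence the products converge weakly too. ∎

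*Proof of Lemma 2.* Let $\mu$ be the source law of $X$. Take successively finer finite partitions $\Pi_j$ that generate the Borel $\sigma$-field, with $\{\mathcal E_\tau=0\}$ and $\{\mathcal E_\tau=1\}$ being unions of cells.

On each cell of positive probability, the conditional law of $X$ is nonatomic. Some measurable map therefore sends it to the law of $(V,R)$ given that cell. Together these maps define uniformly bounded functions $w_j\ge0$ and $R_j\in[0,1]$, such that $(w_j(X),R_j(X))$ has the same law as $(V,R)$. Moreover, $R_j=\mathcal E_\tau$ almost surely where $\mathcal E_\tau\in\{0,1\}$.

It follows that $\mathbb P_j=\mathbb P[1,w_j,R_j]$ lies in $\mathcal M(\nu)$, and that its target miscoverage at $\tau$ is $E(VR)>\alpha$. Hence $\mathbb P_j^n(\hat\tau_n\ge\tau)\le\delta$.

If $f$ is $\Pi_i$-measurable and $j\ge i$, then $\mu(fw_j)=E\{f(X)V\}=\mu(fw)$, and likewise $\mu(fR_j)=\mu(f\mathcal E_\tau)$. Such functions are dense in $L^2(\mu)$, so $(w_j,R_j)\to(w,\mathcal E_\tau)$ weakly. Lemma S1 completes the proof. ∎

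### S2.3 Validity of PredSet-Div (Theorem 1)

Put $L=2Q\hat w-P\hat w^2$ and $\hat L=2Q_n\hat w-P_n\hat w^2$. Then $\hat L-L$ is a sum of independent centered terms bounded by $b=2B^2/n_*$. Its variance is
$$\varsigma^2=4\operatorname{Var}_Q(\hat w)/n_0+\operatorname{Var}_P(\hat w^2)/n_1 .$$
We claim that
$$\Pr(\hat L-L>z_{\delta-6\eta}\,\varsigma+b\eta^{-3/2})\le\delta-5\eta .$$
If $\varsigma\ge b/\eta$, this follows from (F2). Otherwise, since $z_{\delta-6\eta}\ge0$, Chebyshev's inequality bounds the probability by $\eta\le\delta-5\eta$.

By (F1), $\varsigma\le\hat\varsigma$ except with probability $2\eta$. By Hoeffding's inequality, for fixed $\tau$, each of the following fails with probability at most $\eta$:
$$(Q-Q_n)\hat e\le\lambda,\qquad (P-P_n)\{\hat w(Z_\tau-\hat e)\}\le B\lambda,\qquad (P-P_n)(Z_\tau-\hat e)^2\le\lambda .$$
The failure probabilities sum to at most $\delta$. Outside these failures, (3) gives $r_n\le\hat r$. Then (2) and the Cauchy–Schwarz inequality give $\Psi_\tau\le U_\tau$, and Lemma 1 proves validity.

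Next, $\lambda=O_p\{(\log\log n/n)^{1/2}\}$. By (2) and (F3), uniformly in $\tau$,
$$\big|U_\tau-\Psi_\tau-\hat r\{P_n(Z_\tau-\hat e)^2+\lambda\}^{1/2}\big|\le r_n+O_p(\lambda).\tag{S1}$$
By (3),
$$\hat r^2=\{\kappa-\kappa_0+r_n^2+L-\hat L+z_{\delta-6\eta}\hat\varsigma+o_p(n^{-1/2})\}_+ .\tag{S2}$$
Thus $\hat r\le\sqrt{\kappa-\kappa_0}+r_n+O_p(n^{-1/4})$. The factor multiplying $\hat r$ in (S1) is at most $1+\lambda$, and $r_n\le B+\sqrt\kappa$. Lemma 1 now gives the bound on $\Omega_n$. ∎

### S2.4 Efficiency (Theorem 2)

Since $\kappa_0>1$, the ratio $w$ is not constant, so $\sigma>0$. Conditions 2 and 3 give
$$\|Z_\tau-Z_{\tau_0}\|^2\le B|\Psi_\tau-\alpha|.\tag{S3}$$

*Part (a).* Both $n\varsigma^2$ and $n\hat\varsigma^2$ converge in probability to $\sigma^2$. By (F2) and (S2),
$$\sqrt n\,\hat r^2\rightsquigarrow\sigma(z_\delta+\mathcal N)_+ .$$
By (S1), $\sup_\tau|U_\tau-\Psi_\tau|=O_p(n^{-1/4})$. With probability tending to one, therefore, $U_\tau\le\alpha$ for all $\tau$ with $\Psi_\tau\le\alpha-n^{-1/8}$.

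Now $\|Z_{\tau_0}-\mathcal E_{\tau_0}\|^2=v_0$. Hence (S1), (S3) and (F3) show that, uniformly over $|\Psi_\tau-\alpha|\le n^{-1/8}$,
$$U_\tau=\Psi_\tau+\hat r\sqrt{v_0}+o_p(n^{-1/4}).$$
By continuity of $\Psi_\tau$, the threshold (1) satisfies $\alpha-\Psi_{\hat\tau_n}=\hat r\sqrt{v_0}+o_p(n^{-1/4})$. This proves (a).

*Part (b).* Fix $t'>t$ and $h>t'^2/(v_0\sigma)$. Define
$$\phi(0,x)=\frac{2\{w(x)-\kappa\}}{1-\gamma},\qquad \phi(1,x)=-\frac{w(x)^2-\kappa}{\gamma}.$$
Then $\phi(A,X)$ is bounded, has mean zero given $A$, and has variance $\sigma^2$. Let $\epsilon=h/(\sigma\sqrt n)$ and, for large $n$, set $d\mathbb P'=(1-\epsilon\phi)\,d\mathbb P$. This changes only the two covariate distributions. The new source law $P'$ and ratio $w'$ satisfy
$$P'w'^2=P\Big[w^2\,\frac{\{1-\epsilon\phi(0,\cdot)\}^2}{1-\epsilon\phi(1,\cdot)}\Big]=\kappa-\epsilon\sigma^2+O(\epsilon^2).$$

Choose $\tau_n$ with $\Psi_{\tau_n}=\alpha-t'n^{-1/4}$. By (S3), $v'=P'\{\mathcal E_{\tau_n}(1-\mathcal E_{\tau_n})\}$ tends to $v_0$. Draw $X$ from $P'$ and $R\mid X\sim\mathrm{Bernoulli}\{\mathcal E_{\tau_n}(X)\}$, and put
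$$V=w'(X)+c_n\{R-\mathcal E_{\tau_n}(X)\},\qquad c_n=\{(\kappa-P'w'^2)/v'\}^{1/2}.$$
Then $EV^2=\kappa$. For large $n$, Condition 3 gives $V\ge0$, and
$$E(VR)=\Psi_{\tau_n}+O(\epsilon)+c_nv'=\alpha+n^{-1/4}\{\sqrt{v_0\sigma h}-t'+o(1)\}>\alpha .$$
Lemma 2, applied to $\mathbb P'$, gives $\mathbb P'^{\,n}(\hat\tau_n\ge\tau_n)\le\delta$.

Under $\mathbb P^n$, the log likelihood ratio $\Lambda_n=\sum_i\log\{1-\epsilon\phi(A_i,X_i)\}$ converges in law to $h\mathcal N-h^2/2$. For any $k>0$,
$$\mathbb P^n(\hat\tau_n\ge\tau_n)\le k\delta+E(1-ke^{\Lambda_n})_+ .$$
With $\log k=hz_\delta-h^2/2$, the right side converges to $\Phi(h-z_\delta)$. Finally, $n^{1/4}\Omega_n\le t$ implies $\hat\tau_n\ge\tau_n$. Let $t'\downarrow t$ and $h\downarrow t^2/(v_0\sigma)$. ∎

### S2.5 Characterization (Theorem 3)

Take $m=\lfloor n/2\rfloor$. Throughout the model, $w\le B$ and $\kappa_0\le B$.

*Statement 2 implies statement 1.* Take refining finite partitions that generate the Borel $\sigma$-field and have $o(m)$ cells. On a cell $I$, let $\hat w_I=\min(B,\hat Q_I/\hat P_I)$, using frequencies among the first $m$ observations, with value $B$ if undefined. For $P(I)>0$,
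$$P(I)\Big|\hat w_I-\frac{Q(I)}{P(I)}\Big|\le2B|\hat P_I-P(I)|+|\hat Q_I-Q(I)|.$$
The sum over cells is $o_p(1)$. Martingale convergence and boundedness then give $r_n=o_p(1)$.

Run Algorithm 1 at level $\delta/2$ with input $\max(1,\hat\kappa_n)$. Its threshold is nonincreasing in the input. Comparison with input $\kappa_0$, and a union bound, show that it is PAC. For any $x>0$, comparison with input $\kappa_0+x$ and Theorem 1 give $\Omega_n\le\sqrt x+o_p(1)$.

*Statement 1 implies statement 2.* Let $I_1,I_2,\dots$ enumerate a countable algebra generating the Borel sets of $\mathcal X$. Give pairs of covariate laws the metric
$$\sum_k2^{-k}\{|P(I_k)-P'(I_k)|+|Q(I_k)-Q'(I_k)|\}.$$
On $\mathcal S$, convergence in this metric implies weak convergence in $L^2(\mu)$. We claim that $\kappa(p,q)=\mu(q^2/p)$ is upper semicontinuous on $\mathcal S$.

Suppose not. Then $(p_j,q_j)\to(p,q)$ within $\mathcal S$, with $\kappa(p_j,q_j)\ge\kappa(p,q)+\Delta$ for some $\Delta>0$. Let $Y\mid X=x\sim N(f(x),1)$, so that Condition 2 holds and $\mathcal E_\tau\equiv\Psi_\tau$. Choose $c>0$ so small that $e=\alpha-c\Delta/2$ lies in $(cB,1-cB)$, and choose $\tau$ with $\Psi_\tau=e$.

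Put $w_j=q_j/p_j$, $w=q/p$, and $R_j=e+c(w_j-w)\in[0,1]$. Then $p_jR_j=ep_j+c(q_j-wp_j)\to ep$ weakly. The target miscoverage of $\mathbb P[p_j,q_j,R_j]$ at $\tau$ is
$$\mu(q_jR_j)=e+c\{\kappa(p_j,q_j)-\mu(q_jw)\}\ge e+c\Delta-o(1),$$
which exceeds $\alpha$ for large $j$. By Lemma S1, $\Pr(\hat\tau_n\ge\tau)\le\delta$ under $\mathbb P[p,q,e]$ for every $n$. This contradicts $\Omega_n=o_p(1)$ and proves the claim.

Let $\hat\kappa_n$ be the supremum of $\kappa(p,q)$ over pairs in $\mathcal S$ at distance less than $2\delta^{-1}n_*^{-1/4}$ from $(P_n,Q_n)$. Set $\hat\kappa_n=B$ if there is no such pair or if $n_*=0$. This statistic is measurable because any union of open balls is open.

The conditional expected distance from $(P_n,Q_n)$ to the true pair is at most $n_*^{-1/2}$. By Markov's inequality, the true pair is excluded with conditional probability at most $(\delta/2)n_*^{-1/4}$. This gives the coverage requirement, and upper semicontinuity gives consistency. ∎

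### S2.6 Validity of PredSet-ROC (Theorem 4)

Let $D_j=\sum_{t\in G_j}H(t)-Qa_j+Pb_j$. Using $H(t)=P(w-t)_+$ and $Qa_j=P(wa_j)$, we obtain
$$D_j=P\Big\{|\tilde w_j-\hat w|+\sum_{t\in G_j,\ t\ge\tilde w_j}(w-t)_+ +\sum_{t\in G_j,\ t<\tilde w_j}(t-w)_+\Big\}.\tag{S4}$$
Keeping only the first term and the term $t=\tilde w_j$ shows that
$$D_j\ge P(w-\hat w)_+\ge\Psi_\tau-P(\hat wZ_\tau).$$
Both $a_j$ and $b_j$ take values in $[0,B|G_j|]$. Apply the second part of (F1) to $-a_j$ and $b_j$, each at level $2^{-j-2}\delta$. Then $\hat D_j\ge D_j$ for all $j$, except with probability $\delta/2$. Hoeffding's inequality at level $\delta/2$ handles $P_n(\hat wZ_\tau)$. Lemma 1 proves validity.

For the rate, let $j\ge1$ be minimal with $h:=2^j\rho\ge r_n$. This index is fixed given the first $m$ observations. Since $r_n\le B$, we have $j\le J$, and also $h\le2\max(\rho,r_n)$.

Put $\Delta=|w-\hat w|$. No point of $G_j$ lies strictly between $\hat w$ and $\tilde w_j$. So any $t\ne\tilde w_j$ contributing to (S4) lies in the closed interval between $w$ and $\hat w$. There are at most $1+\Delta/h$ such points, and each contributes at most $\Delta$. Moreover,
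$$|\tilde w_j-\hat w|\le d(w,G_j)+\Delta,\qquad (w-\tilde w_j)_+\le d(w,G_j)+2\Delta .$$
Maximality of $G_j$ gives $d(w,G_j)\le d(w,G_0)+h$. Therefore
$$D_j\le2(\rho+h)+4r_n+r_n^2/h\le8h .$$

The same count gives $|a_j-N_{G_j}(w)|\le2+\Delta/h$. The increments of $N_{G_j}$ are bounded by those of $N_{G_0}$, so its variance under $\nu$ is no larger. Since $\rho\sqrt n\ge1$,
$$\operatorname{sd}_P(a_j)\le\rho\sqrt n+3\le4\rho\sqrt n .$$
Next, $\operatorname{sd}_Q(a_j)\le\sqrt B\operatorname{sd}_P(a_j)$. The sum in $b_j$ is a $B$-Lipschitz function of $a_j$, so $\operatorname{sd}_P(b_j)\le B\operatorname{sd}_P(a_j)+B$. Finally, $|G_j|\le1+B\sqrt n$.

Chebyshev's inequality for the sample means, and Markov's inequality for the sample variances, now give $\hat D_j-D_j=O_p(\ell_j\rho)$. This is $O_p(h)$ because $\ell_j/2^j$ is bounded. By (F3), $\sup_\tau(U_\tau-\Psi_\tau)\le r_n+O_p(h)$, and Lemma 1 applies. ∎

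### S2.7 Near-martingale couplings (Lemma 3)

First suppose that $\nu$ has finite support $S\subset[0,\infty)$. In this proof, $\|\cdot\|$ is the $L^2(\nu)$ norm. Let $\omega$ be the maximum of $E|V-W|$ over couplings of $\nu$ with itself that satisfy $\|E(V-W\mid W)\|\le\epsilon$. We show that
$$\min_{\emptyset\ne G\subset S}\big[E\,d(W,G)+\epsilon\operatorname{sd}\{N_G(W)\}\big]\le4\omega+2\epsilon .\tag{S5}$$

*Step 1: duality.* The infimum over $h:S\to\mathbb R$ of $\epsilon\|h\|+E\{h(W)(V-W)\}$ is zero if the drift constraint holds, and $-\infty$ otherwise. The couplings $\pi$ of $\nu$ with itself form a compact convex set. The convex–concave minimax theorem therefore gives $\omega=\inf_h\Gamma(h)$, where
$$\Gamma(h)=\epsilon\|h\|+\max_\pi E_\pi\{|V-W|+h(W)(V-W)\}.$$
Fix $h$. By linear programming duality, there are $\varphi,g:S\to\mathbb R$ with $\Gamma(h)=\epsilon\|h\|+Eg(W)$ and
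$$|v-u|+h(u)(v-u)\le\varphi(v)-\varphi(u)+g(u)\qquad(u,v\in S).\tag{S6}$$

*Step 2: a quantizer.* For $k\in\mathbb Z$, let $t_k$ minimize $\varphi(v)-kv$ over $S$. Adding the optimality inequalities for two indices shows that $t_k$ is nondecreasing in $k$.

Let $K(u)$ be an integer nearest to $h(u)$, and take $v=t_{K(u)}$ in (S6). Since $\varphi(v)-\varphi(u)\le K(u)(v-u)$, we get $|v-u|\le g(u)+|v-u|/2$. Hence $|t_{K(u)}-u|\le2g(u)$, and
$$E|W-t_{K(W)}|+\epsilon\|K\|\le M:=2\Gamma(h)+\epsilon/2 .$$

*Step 3: pruning.* Put $\beta=\epsilon^2/M$, and define
$$F(u)=\min_{k\in\mathbb Z}\{|u-t_k|+\beta k^2\},\qquad G=\{t_k:F(t_k)=\beta k^2\}.$$
Choosing $k=K(u)$ and using $\epsilon\|K\|\le M$ gives $EF(W)\le M$. The function $F$ is 1-Lipschitz. So if $k$ attains $F(u)$, then $F(t_k)\ge\beta k^2$, and hence $t_k\in G$. Thus $d(u,G)\le F(u)$.

Suppose that $t_0<t_j\le u$ and $F(t_j)=\beta j^2$. Then $j>0$. For $k\ge j$, we have $\beta k^2\ge\beta j^2$. For $k<j$, we have $t_k\le t_j\le u$, so
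$$|u-t_k|+\beta k^2\ge|t_j-t_k|+\beta k^2\ge\beta j^2 .$$
Therefore $\beta j^2\le F(u)$, and $G$ has at most $\{F(u)/\beta\}^{1/2}$ points in $(t_0,u]$. The symmetric argument applies to $[u,t_0)$. It follows that
$$|N_G(u)-N_G(t_0)|\le1+\{F(u)/\beta\}^{1/2},$$
so $\operatorname{sd}\{N_G(W)\}\le1+M/\epsilon$. The left side of (S5) is thus at most $2M+\epsilon=4\Gamma(h)+2\epsilon$. Taking the infimum over $h$ proves (S5).

*Step 4: general $\nu$.* Let $W^+=\epsilon\lceil W/\epsilon\rceil$, and apply (S5) to its law, with maximum $\omega$. For $G\subset\epsilon\mathbb Z$, we have $N_G(W)=N_G(W^+)$ and $d(W,G)\le d(W^+,G)+\epsilon$. Hence $\rho_\nu(\epsilon)\le4\omega+4\epsilon$.

Given $W$, draw $V^+$ from the maximizing coupling conditionally on $W^+$. Then draw $V$ from $\nu$ conditioned on rounding up to $V^+$. Now $V\sim\nu$, and $V-W$ differs from $V^+-W^+$ by at most $\epsilon$. So the drift has norm at most $2\epsilon$, and
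$$E|V-W|\ge\omega-\epsilon\ge\rho_\nu(\epsilon)/4-2\epsilon .\qquad∎$$

### S2.8 Lower bound (Theorem 5 and Corollary 1)

Let $\epsilon=\zeta c/(6\sqrt{Bn})$. Draw $X$ from the source, and draw $V$ given $W=w(X)$ from the coupling in Lemma 3. Put $\bar w(X)=E(V\mid X)$. Then
$$\|\bar w-w\|\le2\epsilon,\qquad E|V-\bar w(X)|\ge\rho_\nu(\epsilon)/4-4\epsilon .$$
Let $\xi=\mathbf 1\{V>\bar w(X)\}$ and
$$R=\mathcal E_\tau(X)+3\epsilon+\tfrac c2\{\xi-E(\xi\mid X)\}.$$
Since $3\epsilon\le c/2$, we have $R\in[0,1]$. Also $EV=1$ and $E[V\{\xi-E(\xi\mid X)\}]=\frac12E|V-\bar w(X)|$. Therefore
$$E(VR)\ge\Psi_\tau-2\epsilon+3\epsilon+\tfrac c4\{\rho_\nu(\epsilon)/4-4\epsilon\}>\Psi_\tau+\tfrac{c}{16}\rho_\nu(\epsilon).$$
By (4), $\rho_\nu(ax)\ge a\rho_\nu(x)$ for $0<a\le1$. The hypothesis on $\Psi_\tau$ thus gives $E(VR)>\alpha$.

Let $\mathbb P'=\mathbb P[1,\bar w,\mathcal E_\tau+3\epsilon]$, with $\mu$ the source law of $X$. Lemma 2 gives $\mathbb P'^{\,n}(\hat\tau_n\ge\tau)\le\delta$. For one observation,
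$$\chi^2(\mathbb P'\,\|\,\mathbb P)=(1-\gamma)P\frac{(\bar w-w)^2}{w}+\gamma P\frac{9\epsilon^2}{\mathcal E_\tau(1-\mathcal E_\tau)}\le(4B+18/c)\epsilon^2 .$$
The Kullback–Leibler divergence is no larger. By Pinsker's inequality, the total variation distance between the two samples is at most $\epsilon\{n(2B+9/c)\}^{1/2}\le\zeta$. This proves Theorem 5.

For Corollary 1, note that $\rho_\nu(n^{-1/2})\to0$ by Proposition 1(a). For large $n$, apply Theorem 5 at a threshold where its condition on $\Psi_\tau$ holds with equality. Attainment follows from Theorem 4. ∎

### S2.9 Range of rates (Proposition 1)

Write $\epsilon=n^{-1/2}$.

*Upper bounds in (a) and (b).* If the support has an $x$-net of size $O(x^{-d})$, then $\rho_\nu(\epsilon)\lesssim x+\epsilon x^{-d}$ for $x\le1$. Take $x=\epsilon^{1/(1+d)}$. Such nets always exist with $d=1$. Under the hypothesis of (b), they exist by a packing argument.

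If $\nu$ is singular, fix $\theta\in(0,1)$. Some finite union of intervals has length at most $\theta$ and mass at least $1-\theta$. Use grid spacing $\sqrt{\epsilon\theta}$ on these intervals and $\sqrt{\epsilon/\theta}$ on the rest of $[0,B]$. The mean rounding error is at most $2\sqrt{\epsilon\theta}$, and the grid has at most $(1+B)\sqrt{\theta/\epsilon}+O(1)$ points. Since $\theta$ is arbitrary, $\rho_\nu(\epsilon)=o(\sqrt\epsilon)$.

*Lower bounds in (a) and (b).* In both cases, some measure $\nu'\le\nu$ of mass $4a>0$ satisfies $\nu'(I)\le C|I|^d$ for all intervals $I$. In (a), take $d=1$ and truncate the density of the absolutely continuous part. In (b), take $\nu'=\nu$.

Fix $G$ and let $\varsigma=\operatorname{sd}\{N_G(W)\}$. By Chebyshev's inequality, $N_G$ is within $\varsigma/\sqrt a$ of its mean on a set of $\nu$-mass at least $1-a$. At most $k=2\varsigma/\sqrt a+2$ grid points are nearest neighbors of points in this set.

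Choose $x$ with $kC(2x)^d=a$. Then $d(u,G)\ge x$ on a set of $\nu'$-mass at least $2a$. Hence
$$\epsilon+E\,d(W,G)+\epsilon\varsigma\gtrsim k^{-1/d}+\epsilon k\gtrsim\epsilon^{1/(1+d)} .$$

*Part (c).* For independent $W,W'\sim\nu$,
$$2\operatorname{Var}\{N_G(W)\}=E\{N_G(W)-N_G(W')\}^2 .$$
If $G$ lies in the support, this is at most $E(1+T)^2$. Such grids can have arbitrarily small rounding error. So $ET^2<\infty$ implies $\rho_\nu(\epsilon)=O(\epsilon)$.

Conversely, suppose that $\rho_n=O(n^{-1/2})$. Then there are grids $G_n$ with $E\,d(W,G_n)\to0$ and $\operatorname{Var}\{N_{G_n}(W)\}$ bounded. Every neighborhood of a support point $t$ has positive mass, so $d(t,G_n)\to0$. Consequently,
$$\liminf_n|N_{G_n}(W)-N_{G_n}(W')|\ge T,$$
and Fatou's lemma gives $ET^2<\infty$. ∎
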